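# On the Curse of Latent States in Off-policy Evaluation with Logged Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an off-policy estimator must know about the behavior policy in a POMDP. Zhang and Jiang (2024) showed that belief and outcome coverage give guarantees that are polynomial in the horizon $H$ and free of the number $S$ of latent states. They take the behavior policy to be known, but their estimators use it only through importance ratios on the logged data. We show that no estimator with this access can keep both features of the guarantee. The hardness holds for two known candidate models and memoryless policies, even if the full action distribution is recorded at every logged step. With constant coverage coefficients, $\Omega(2^H)$ trajectories can be necessary. With horizon and coefficients polylogarithmic in $S$, $S/\mathrm{polylog}\,S$ trajectories can be necessary. A new algorithm, which never uses the behavior policy, shows that linear dependence on $S$ is also sufficient.

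## 1 Introduction and Related Works

In off-policy evaluation (OPE), trajectories collected by a behavior policy $\pi_b$ are used to estimate the return of a target policy $\pi_e$. Importance sampling needs the probabilities of the logged actions, and its variance is exponential in the horizon. In MDPs, coverage of the state-action space removes both drawbacks. Value-based and model-based estimators then have polynomial guarantees that involve neither the number of states nor any knowledge of $\pi_b$ (Chen and Jiang, 2019; Nachum et al., 2019; Uehara and Sun, 2022).

For POMDPs, Uehara et al. (2023) introduced future-dependent value functions (FDVFs). Zhang and Jiang (2024) identified two conditions, *belief coverage* and *outcome coverage*, under which FDVFs yield polynomial guarantees. Their $L_\infty$ analysis also removes the explicit dependence on the number $S$ of latent states. They assume that $\pi_b$ is known. This looks mild, since their estimators touch $\pi_b$ only through the ratio $\pi_e/\pi_b$ at logged actions. However, the FDVF itself depends on $\pi_b$, so a small class containing it may encode much more. *Do belief and outcome coverage suffice when the behavior policy is known only on the logs?*

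The existing exponential lower bounds under such conditions rely on memory, either in the target policy (Zhang and Jiang, 2025) or in the behavior policy (Jajoo, 2026; Luo et al., 2026). The case of two memoryless policies has been regarded as the tractable one. We show that its tractability depends on knowing $\pi_b$ at observations that never appear in the data. Our contributions are:

1. **A lower bound** (Section 3). For every $k\ge2$, we construct two POMDPs with coverage coefficients $\mathrm{poly}(k)$ that require $\min\{2^H,S^{1-1/k}\}/\mathrm{poly}(k,H)$ trajectories. The importance ratio is a fixed, known function. Only the split of probability among actions that $\pi_e$ never takes is unknown.
2. **Hardness under exploration** (Section 3.3). A similar bound holds when $\pi_b$ gives every action probability at least $1/6$.
3. **A matching algorithm** (Section 4). For a finite model class, ignorance of $\pi_b$ costs only an additive $\tilde O(S)$ next to the log-size of the class. Among guarantees polynomial in the other parameters, the optimal exponent of $S$ is therefore $0$ when $\pi_b$ is known and $1$ when it is known only on the logs.

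Appendix A discusses further related work and the origin of our techniques.

## 2 Preliminaries

**POMDP Setup.** We use the setting of Zhang and Jiang (2024). All spaces are finite, and each of the $H$ layers has at most $S$ latent states. At step $h$, the state $s_h$ emits $o_h$, an action $a_h$ is taken, and the reward is $r_h=R(o_h,a_h)\in[0,1]$. The next state depends on $(s_h,a_h)$. Both policies are memoryless. We write $J_M$ for the expected return of $\pi_e$ in model $M$, and $V_h^\pi$ for the vector of latent-state values of $\pi$ at step $h$. The importance ratio is $\mu(o,a)=\pi_e(a|o)/\pi_b(a|o)\le C_\mu$.

**Histories and Futures.** Let $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and $f_h=(o_h,a_h,\dots,o_H,a_H)$, and let $R^+(f_h)$ be the total reward in $f_h$. The belief vector is $\mathbf b(\tau_h)=(\Pr[s_h=s\mid\tau_h])_s$. The outcome vector is $\mathbf u(f_h)=(\Pr_{\pi_b}[f_h\mid s_h=s])_s$. The law of $s_h$ under $\pi_e$ is $\mathbf b_h^{\pi_e}$.

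**Belief and Outcome Coverage.** Define
$$
\Sigma_{\mathcal H,h}=\mathbb E_{\pi_b}[\mathbf b(\tau_h)\mathbf b(\tau_h)^\top],\qquad
\Sigma^R_{\mathcal F,h}=\sum_{f_h:\,\mathbf u(f_h)\ne0}R^+(f_h)\frac{\mathbf u(f_h)\mathbf u(f_h)^\top}{\|\mathbf u(f_h)\|_1}.
$$
The $L_\infty$ belief and outcome coverage coefficients are
$$
C_{\mathcal H,\infty}=\max_h\min\{\|\theta\|_\infty:\Sigma_{\mathcal H,h}\theta=\mathbf b_h^{\pi_e}\},\qquad
C_{\mathcal F,\infty}=\max_h\min\{\|\theta\|_\infty:\Sigma^R_{\mathcal F,h}\theta=V_h^{\pi_e}\}.
$$
For invertible matrices these are the original definitions. Appendix B.6 shows that the hard instances of Theorem 1 can be made invertible.

A solution $\theta$ of the first system gives a history weight $w^\star(\tau_h)=\theta^\top\mathbf b(\tau_h)$ with $\mathbb E_{\pi_b}[w^\star(\tau_h)\mathbf b(\tau_h)]=\mathbf b_h^{\pi_e}$. The $L_2$ belief coverage coefficient is $C_{\mathcal H,2}=\max_h\mathbb E_{\pi_b}[w^\star(\tau_h)^2]\in[1,C_{\mathcal H,\infty}]$.

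A minimal solution of the second system gives an FDVF $V(f_h)=R^+(f_h)\,\theta^\top\mathbf u(f_h)/\|\mathbf u(f_h)\|_1$, with $V(f_h)=0$ if $\mathbf u(f_h)=0$. It satisfies $\mathbb E_{\pi_b}[V(f_h)\mid s_h]=V_h^{\pi_e}(s_h)$ and $\|V\|_\infty\le HC_{\mathcal F,\infty}$.

Theorem 7 of Zhang and Jiang (2024) takes a class $\mathcal V$ containing an FDVF and a class $\Xi$ containing the Bellman residuals of $\mathcal V$ on histories. If their ranges are $O(H(C_{\mathcal F,\infty}+1))$, the error from $n$ trajectories is, with probability $1-\delta$,
$$
O\Big(H^2(C_{\mathcal F,\infty}+1)\sqrt{C_{\mathcal H,2}\,C_\mu\log(|\mathcal V||\Xi|/\delta)/n}\Big).\tag{1}
$$

**Access to the Behavior Policy.** The learner knows $\pi_e$ and a finite class $\mathcal M$ that contains the true model. The models share their observations, actions and reward function.

**Definition 1 (Log-only estimators).** An estimator is *log-only* if its information about the actual behavior policy consists of the $n$ trajectories and the distribution $\pi_b(\cdot|o)$ at every observation $o$ in them.

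Importance sampling, doubly robust estimators and maximum likelihood are log-only. So are both algorithms of Zhang and Jiang (2024), once their function classes are fixed.

## 3 Hardness of Log-only Evaluation

**Theorem 1.** *Let $k\ge2$, $H\ge4$ and $N\ge1$ be integers. There are two POMDPs $M_+,M_-$ with three actions and $S=\Theta(k^6N)$, a deterministic $\pi_e$, and finite sets $\Pi_+,\Pi_-$ of memoryless behavior policies such that:*

1. *$J_{M_+}=1$ and $J_{M_-}=1/2$.*
2. *Every instance $(M_\sigma,\pi_b)$ with $\sigma\in\{+,-\}$ and $\pi_b\in\Pi_\sigma$ has*
$$\mu(o,a)=2\cdot\mathbb 1[a=\pi_e(o)],\qquad C_{\mathcal H,\infty}=O(k^2),\qquad C_{\mathcal F,\infty}=O(k^{12}).$$
3. *If $n\le\min\{2^{H-4},\,N^{1-1/k}/(2H)\}$, every log-only estimator errs by at least $1/4$ with probability at least $3/8$ on one of these instances.*

See Appendix B.4 for the proof. The estimator may know $M_\pm$ and $\Pi_\pm$. Two choices of parameters show what the theorem rules out.

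**Example 1 (Constant coverage).** Take $k=2$ and $N=16^H$. All coverage coefficients are absolute constants, yet $\Omega(2^H)$ trajectories are needed. This is the cost of importance sampling.

**Example 2 (Nearly linear in $S$).** Take $N\ge4$, $k=\lceil\log_2N\rceil$ and $H=k+4$. The horizon and coefficients are polylogarithmic in $S$, and $\Omega(S/\log^7S)$ trajectories are needed. Thus no log-only estimator has sample complexity
$$S^{1-\alpha}\cdot\mathrm{poly}(H,C_\mu,C_{\mathcal H,\infty},C_{\mathcal F,\infty},\log|\mathcal M|,1/\epsilon)$$
for a fixed $\alpha>0$.

Example 2 also shows where $S$ can hide in Eq. (1). Any classes that meet its hypotheses on all of these instances at once must have $\log(|\mathcal V||\Xi|)\ge S/\mathrm{polylog}\,S$, although there are only two models.

The idea is as follows. Belief coverage holds if $\pi_b$ can *write* the latent states that $\pi_e$ visits. Outcome coverage holds if $\pi_b$ can *read* their values. Each write and read uses a *key*. Apart from one exponentially rare event, the models differ only when a write and the ensuing read use the same key. Every behavior policy reserves each key for one purpose, so this never happens. What identifies the true model is that it is the one covered by $\pi_b$. That depends on how $\pi_b$ divides the keys, and a small sample of keys reveals nothing about it.

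### 3.1 The Two Models

Let $m=2k$, $p=4m^2$, $q=mp$ and $\gamma=1/(2q)$. Let $X=[m]\times[p]$, and let $\mathrm{row}(x)\in[m]$ be the first coordinate of $x\in X$. A *key* is a pair $\kappa=(\rho,x)\in\{\pm1\}\times X$. A *label* is an element $\ell$ of $\mathcal L=[m]\cup X$.

In $M_\sigma$, define the sign vector $v\in\mathbb R^{\mathcal L}$ by $v=\sigma$ on $[m]$ and $v=-\sigma$ on $X$. With $e_\ell$ the coordinate vectors, let
$$
g_{(\sigma,x)}=v-2m\sigma\,e_{\mathrm{row}(x)},\qquad
g_{(-\sigma,x)}=v-2q\sigma\Big(e_x-\frac1p\sum_{x':\,\mathrm{row}(x')=\mathrm{row}(x)}e_{x'}\Big).\tag{2}
$$
Every entry of $\gamma g_\kappa$ lies in $[-1,1]$.

**States and Observations.** Layer 1 has a single start state. Each later layer has the states
$$\mathsf{write}(z,\kappa,y),\qquad\mathsf{hold}(z,\ell),\qquad\mathsf{read}(z,\ell,\kappa),$$
where $z\in[N]$ is a *register* and $y\in\{\pm1\}$ is a *signal*. Hence $S=\Theta(q^2N)=\Theta(k^6N)$. The observation shows the whole state except $\ell$. At step $H$, a hold state also shows $v(\ell)$.

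**Transitions.** The actions are $\mathsf{keep}$, $0$ and $1$. To *restart with mean $\beta$* is to move to $\mathsf{write}(z,\kappa,y)$, with fresh uniform $z,\kappa$ and an independent signal $y$ of mean $\beta$.

| State | Action | Next state in $M_\sigma$ |
|---|---|---|
| start | $\mathsf{keep}$ | $\mathsf{hold}(z,i)$ with $(z,i)$ uniform on $[N]\times[m]$ |
| $\mathsf{write}(z,(\rho,x),y)$ | $1$ (a *write*) | $\mathsf{hold}(z,\mathrm{row}(x))$ if $\rho=\sigma$, and $\mathsf{hold}(z,x)$ otherwise |
| $\mathsf{hold}(z,\ell)$ | $\mathsf{keep}$ | $\mathsf{hold}(z,\ell)$ |
| $\mathsf{hold}(z,\ell)$ | $0$ or $1$ | $\mathsf{read}(z,\ell,\kappa)$ with $\kappa$ uniform |
| $\mathsf{read}(z,\ell,\kappa)$ | $0$ (a *read*) | restart with mean $\gamma g_\kappa(\ell)$ |
| all other pairs | | restart with mean $0$ |

**Rewards and Target Policy.** Rewards before step $H$ are zero. The last reward is $1$ at a hold state with $v(\ell)=+1$, and $1/2$ otherwise. The target always plays $\mathsf{keep}$, so $J_{M_\sigma}=3/4+\sigma/4$.

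**Lemma 2 (The models agree on distinct keys).** *The following hold in both models.*

1. *After a write with key $(\rho,x)$, the label has sign $\rho$. A read with key $(\rho',x')\ne(\rho,x)$ then has signal mean $\gamma\rho\,\big(1-2m\,\mathbb 1[\rho'=\rho,\ \mathrm{row}(x')=\mathrm{row}(x)]\big)$.*
2. *If the label is uniform on $[m]$, a read with key $(\rho',x')$ has signal mean $-\gamma\rho'$.*

See Appendix B.1.

### 3.2 The Behavior Policies

A behavior policy $\pi_B$ is specified by one bit $B_z(\kappa)$ for each register and key. It plays $\mathsf{keep}$ with probability $1/2$ everywhere. With the remaining probability it plays $B_z(\kappa)$ at a write or read state with register $z$ and key $\kappa$, and plays $0$ elsewhere. A key with bit $1$ is thus used only for writes, and a key with bit $0$ only for reads.

We view $B_z(\rho,\cdot)$ as an $m\times p$ binary matrix. Let $\Pi_\sigma$ consist of the $\pi_B$ such that, for every $z$:

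- $B_z(\sigma,\cdot)$ has a $1$ in every row;
- $B_z(-\sigma,\cdot)$ has an all-zero row.

In $M_\sigma$, the first condition lets $\pi_B$ write every label in $[m]$, and these are the labels that $\pi_e$ visits. The second lets it read with a whole row of keys $(-\sigma,x)$. By Eq. (2), the vectors $g_{(-\sigma,x)}$ in a row average to $v$, so these reads decode the target's value.

**Lemma 3 (Coverage).** *If $\pi_B\in\Pi_\sigma$, then $(M_\sigma,\pi_B)$ has $C_{\mathcal H,\infty}\le16p$ and $C_{\mathcal F,\infty}\le768q^4$.*

See Appendix B.2. Whether every row of a matrix contains a $1$ is the function studied by Minsky and Papert (1969). The dual form of their degree bound says that it cannot be inferred from a few entries.

**Lemma 4 (Minsky–Papert).** *There are distributions $\nu_1,\nu_0$ on $\{0,1\}^{m\times p}$ with the same marginal on every set of at most $m-1$ entries. Under $\nu_1$ every row contains a $1$, and under $\nu_0$ some row is zero.*

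Appendix B.3 includes the short proof. Each visit to a register exposes at most two of its bits. The learner therefore gains nothing until some register is visited $k$ times, which takes about $N^{1-1/k}$ visits.

### 3.3 Exploratory Behavior Policies

The policies above give some actions probability zero. This is not essential, because each write or read can be decided by a majority vote over many steps.

**Theorem 5.** *Let $k\ge2$, $N\ge1$, $T\ge72$ and $H=3T+2$. Theorem 1 remains true with $\pi_b(a|o)\ge1/6$ for all $(o,a)$, after the following changes: $S=O(k^6H^2N)$, $C_{\mathcal H,\infty}=O(k^2H)$, and the condition on $n$ is*
$$n\le\min\{e^{T/72}/24,\ N^{1-1/k}/2\}.$$

See Appendix B.5.

## 4 A Matching Algorithm

The hard instances show that fitting the data is not enough. The learner must also discard models that fit but are not covered. It turns out to be enough to test belief coverage, and $\tilde O(S)$ trajectories suffice for that test.

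For $M\in\mathcal M$, let $\mathbf b_M(\tau_h)$ and $\mathbf b^{\pi_e}_{M,h}$ be the beliefs and the target's state distribution in $M$. If $\tau_h$ is impossible in $M$, let $\mathbf b_M(\tau_h)$ be any fixed probability vector. Let $\Lambda_M(\mathcal D)$ be the likelihood of the observations in the dataset $\mathcal D$, with the action probabilities left out. None of these objects depends on $\pi_b$.

Set $\Gamma=\log(4H|\mathcal M|/\delta)$ and $\alpha=300C_\mu\Gamma/n$, and write $\mathbb E_{\mathcal D}$ for the empirical mean. Define
$$
\widehat{\mathcal M}=\Big\{M:\log\Lambda_M(\mathcal D)\ge\max_{M'\in\mathcal M}\log\Lambda_{M'}(\mathcal D)-\Gamma\Big\},
$$
$$
\mathrm{pen}(M)=\sum_{h=1}^H\max\Big\{|\langle\mathbf b^{\pi_e}_{M,h},\beta\rangle|:\ \|\beta\|_\infty\le1,\ \ \mathbb E_{\mathcal D}[\langle\mathbf b_M(\tau_h),\beta\rangle^2]\le\alpha\Big\}.\tag{3}
$$
The penalty is the largest effect on the return of a normalized Bellman residual that the logged histories would fail to detect. The algorithm picks $\widehat M\in\arg\min_{M\in\widehat{\mathcal M}}\mathrm{pen}(M)$ and outputs $J_{\widehat M}$.

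**Theorem 6.** *Suppose the true model $M^\star$ lies in $\mathcal M$. With probability at least $1-\delta$,*
$$
|J_{\widehat M}-J_{M^\star}|\le c\,H^2(C_{\mathcal F,\infty}+1)\sqrt{\frac{C_{\mathcal H,2}\,\big(S\log(n+1)+C_\mu\Gamma\big)}{n}},
$$
*where $c$ is an absolute constant and the coefficients are those of $(M^\star,\pi_b)$. If $\pi_b$ is known and $\mathbb E_{\mathcal D}$ in Eq. (3) is replaced by the expectation under $(M,\pi_b)$, the same bound holds without the term $S\log(n+1)$.*

See Appendix C. No coverage is assumed for the other models. The second statement recovers the form of Eq. (1), and Example 2 shows that the extra term in the first cannot be reduced to $S^{1-\alpha'}$ for any fixed $\alpha'>0$.

## 5 Conclusion and Future Work

Under belief and outcome coverage, a guarantee that is polynomial in $H$ and free of $S$ requires knowledge of $\pi_b$ beyond the logs. Without it the sample complexity is linear in $S$, up to polynomial factors in the other parameters, until importance sampling becomes cheaper. MDPs have no such gap.

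Two questions remain. Our exponent $1-1/k$ approaches $1$ only as the coverage coefficients grow, and we do not determine the exponent for fixed coefficients. Also, our instances become easy if the learner may query $\pi_b$ at observations of its choice. We do not know whether polynomially many such queries always suffice.

## A Related Literature

**Lower Bounds in POMDPs.** Zhang and Jiang (2025) prove hardness for estimators that see a history-dependent *target* policy only on the logs. Definition 1 is modeled on their definition. In their construction the policy being evaluated is itself hidden. Here $\pi_e$ is known, and the estimand does not depend on the hidden policy.

Jajoo (2026) and Luo et al. (2026) prove $2^{\Omega(H)}$ bounds for a known behavior policy with memory. As in their constructions, only an exponentially rare run of target actions carries direct evidence about our models. Their coverage conditions hold because future actions are correlated with the logger's memory. Our policies have no memory, and our instances satisfy the conditions under which polynomial guarantees are proved.

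**Model-based Guarantees.** Zhang and Jiang (2025) analyze maximum likelihood after discarding models that are not revealing. For multi-step revealing, this filter is computed from $\pi_b$. Luo et al. (2026) analyze plain maximum likelihood under conditions on every candidate model. The bounds that these works state under uniform belief coverage involve $1/\sigma_{\min}(\Sigma_{\mathcal H,h})$, which is at least the number of states in layer $h$. Theorem 6 needs coverage only of $\pi_e$ and only in the true model.

**Techniques.** Robins and Ritov (1997) showed that estimators ignoring the propensities can fail over very large model classes. In their example the logged propensities repair the failure, whereas here they do not. Hiding a property by matching moments, so that only $k$-fold collisions are informative, is standard in support-size estimation (Raskhodnikova et al., 2009). The tables of signal means in our two models nearly agree while obeying different row and column constraints, which resembles the failure of robust testability for tensor codes (Valiant, 2005).

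## B Proofs for Section 3

### B.1 Proof of Lemma 2

Consider a write with key $(\rho,x)$, and let $I=\mathbb 1[\mathrm{row}(x')=\mathrm{row}(x)]$.

If $\sigma=\rho$, the label is $\ell=\mathrm{row}(x)$ and $v(\ell)=\rho$. Eq. (2) gives $g_{(\rho,x')}(\ell)=\rho(1-2mI)$ and $g_{(-\rho,x')}(\ell)=\rho$.

If $\sigma=-\rho$, the label is $\ell=x$ and again $v(\ell)=\rho$. Since $q/p=m$, Eq. (2) gives
$$g_{(\rho,x')}(\ell)=\rho\big(1-2mI+2q\,\mathbb 1[x'=x]\big),\qquad g_{(-\rho,x')}(\ell)=\rho.$$
The two cases agree unless the keys are equal.

For the second claim, $g_{(\sigma,x')}$ averages to $\sigma-2\sigma=-\sigma$ over $[m]$, and $g_{(-\sigma,x')}$ equals $\sigma$ on $[m]$. $\square$

### B.2 Proof of Lemma 3

**Belief Coverage.** At $h=1$, take $\theta=1$. For $h\ge2$, the vector $\mathbf b_h^{\pi_e}$ is uniform on the $Nm$ states $\mathsf{hold}(z,i)$ with $i\in[m]$. We set $\theta=0$ on all other states.

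The history determines whether $s_h$ is a hold state. If it is, the belief is of one of three kinds:

- one-hot, if the hold state was entered by a write;
- uniform on $\{\mathsf{hold}(z,i):i\in[m]\}$ for one $z$, if it was entered from the start and $h\ge3$;
- equal to $\mathbf b_2^{\pi_e}$, if $h=2$.

At $h=2$ the third kind has probability $1/2$, so $\theta=2$ on the support of $\mathbf b_2^{\pi_e}$ is a solution.

Let $h\ge3$ and $\bar e=\mathbf 1/m\in\mathbb R^m$. For each $z$, the states $\mathsf{hold}(z,i)$, $i\in[m]$, form a diagonal block of $\Sigma_{\mathcal H,h}$. It equals $D+\lambda\bar e\bar e^\top$, where $\lambda\ge0$ and $D$ is diagonal. The entry $D_{ii}$ is the probability of the one-hot belief at $\mathsf{hold}(z,i)$. If $D\succ0$, then
$$
\theta=\frac{D^{-1}\bar e}{N(1+\lambda\bar e^\top D^{-1}\bar e)}\quad\text{solves}\quad(D+\lambda\bar e\bar e^\top)\theta=\frac{\bar e}{N},\qquad\|\theta\|_\infty\le\frac1{Nm\min_iD_{ii}}.\tag{4}
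$$

It remains to bound $D_{ii}$. From any state, $\pi_B$ moves to a hold state with probability at most $1/2$. From any other kind of state than a hold state, it restarts with probability at least $1/2$. So at each step $t\ge2$ it is at a write state with probability at least $1/4$, and the register and key are then uniform.

Some key $(\sigma,x)$ with $\mathrm{row}(x)=i$ has $B_z(\sigma,x)=1$. A write with this key at step $h-1$ gives
$$D_{ii}\ge\frac14\cdot\frac1{2qN}\cdot\frac12=\frac1{16qN}.$$
By Eq. (4), $\|\theta\|_\infty\le16q/m=16p$.

**Outcome Coverage.** We need a bound that does not deteriorate when some weights are tiny.

**Lemma 7.** *Let $\Sigma=D+\sum_uc_u\,uu^\top$ on $\mathbb R^{\mathcal L}$. Here $u$ ranges over $\mathbf 1$, $\mathbf 1\pm v$ and $\mathbf 1\pm\gamma g_\kappa$, all $c_u\ge0$, and $D\succeq0$ is diagonal, constant on $[m]$ and constant on $X$. Suppose $c_u\ge c_0>0$ either for both vectors $\mathbf 1\pm v$, or for all vectors $\mathbf 1\pm\gamma g_{(-\sigma,x)}$ with $x$ in some row. Then $\Sigma\theta=\frac34\mathbf 1+\frac14v$ has a solution with $\|\theta\|_\infty\le6q^2/c_0$.*

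*Proof.* We may assume $D\succ0$. Otherwise add $\eta I$ and take a limit point of the bounded solutions as $\eta\to0$.

Let $\theta$ be the solution, and put $t_1=\mathbf 1^\top\theta$, $t_v=v^\top\theta$ and $K=\sqrt{\theta^\top\Sigma\theta/c_0}$. Every $u$ with $c_u\ge c_0$ has $|u^\top\theta|\le K$. In the second case of the hypothesis, such vectors average to $\mathbf 1\pm\gamma v$. So in both cases $|t_1|\le K$ and $|t_v|\le2qK$. Then $c_0K^2=\frac34t_1+\frac14t_v\le qK$, which gives $K\le q/c_0$.

Since $\Sigma\theta\in\mathrm{span}(\mathbf 1,v)$, the vector $\theta$ minimizes $\theta^\top\Sigma\theta$ among vectors with the same $t_1$ and $t_v$. We use as coordinates the entries $\theta_i$ for $i\in[m]$, the mean $\bar\theta_i$ of $\theta$ over row $i$ of $X$, and the deviations $\delta_x=\theta_x-\bar\theta_{\mathrm{row}(x)}$. The constraints become
$$
\sum_i\theta_i=\frac{t_1+\sigma t_v}2,\qquad p\sum_i\bar\theta_i=\frac{t_1-\sigma t_v}2,\qquad\sum_{x:\,\mathrm{row}(x)=i}\delta_x=0\ \ (i\in[m]).
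$$
The first two right-hand sides are at most $2qK$ in absolute value. By Eq. (2),
$$
(\mathbf 1\pm\gamma g_{(\sigma,x)})^\top\theta=t_1\pm\gamma t_v\mp\sigma\theta_{\mathrm{row}(x)}/p,\qquad
(\mathbf 1\pm\gamma g_{(-\sigma,x)})^\top\theta=t_1\pm\gamma t_v\mp\sigma\delta_x,
$$
and $|t_1\pm\gamma t_v|\le2K$. Also $\sum_x\theta_x^2=\sum_x\delta_x^2+p\sum_i\bar\theta_i^2$.

Up to a constant, the objective is therefore a positively weighted sum of terms $(\theta_i-\xi_i)^2$, $(\delta_x-\xi_x)^2$ and $\bar\theta_i^2$, one per coordinate. The centers satisfy $|\xi_i|\le2pK$ and $|\xi_x|\le2K$.

If $y\in\mathbb R^d$ minimizes $\sum_j\omega_j(y_j-\xi_j)^2$ subject to $\sum_jy_j=t$, with all $\omega_j>0$, then all $y_j-\xi_j$ have the same sign. Hence $\|y\|_\infty\le|t|+2d\|\xi\|_\infty$. Applying this to each constraint gives
$$|\theta_i|\le6qK,\qquad|\bar\theta_i|\le2qK,\qquad|\delta_x|\le4pK\le qK.$$
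So $\|\theta\|_\infty\le6qK\le6q^2/c_0$. $\square$

Emissions are deterministic and $f_h$ contains $o_h$. Thus $\Sigma^R_{\mathcal F,h}$ is block diagonal, with one block per observation. On every block, $\Sigma^R_{\mathcal F,h}\mathbf 1=V_h^{\pi_b}$.

Consider first any block other than a hold block with $h<H$. There $V_h^{\pi_b}$ and $V_h^{\pi_e}$ are constant with values in $[1/2,1]$. For read blocks, this holds because the signal affects no later action, transition or reward. A constant $\theta\le2$ solves such a block.

Now consider the block $\{\mathsf{hold}(z,\ell)\}_\ell$ with $h<H$, where $V_h^{\pi_e}=\frac34\mathbf 1+\frac14v$. The probability of a future depends on $\ell$ through at most one factor, namely a signal or the final sign. So $\mathbf u(f_h)=\lambda(f_h)u$ for one of the vectors $u$ in Lemma 7. Since $R^+\ge1/2$ and $\|u\|_1\le4q$, this future adds at least $\lambda(f_h)/(8q)$ to $c_u$.

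If $h\le H-2$, take any $x$ in an all-zero row of $B_z(-\sigma,\cdot)$. Consider the futures that leave the hold state at once, draw the key $(-\sigma,x)$, read, and see the signal $\pm1$. Their total probability is
$$\frac12\cdot\frac1{2q}\cdot\frac12\cdot\frac{1\pm\gamma g_{(-\sigma,x)}(\ell)}2.$$
So Lemma 7 applies with $c_0=1/(128q^2)$.

If $h=H-1$, the futures that play $\mathsf{keep}$ and see the final sign $\pm1$ have total probability $(1\pm v(\ell))/4$. The same $c_0$ works. In both cases $\|\theta\|_\infty\le768q^4$. $\square$

### B.3 Proof of Lemma 4

For $j\in\{0,\dots,2m\}$, let $Q_j$ have independent rows, with row $i$ uniform among the strings with exactly $(j-2i+1)^2\le p$ ones. If $j$ is even, every row contains a $1$. If $j$ is odd, row $(j+1)/2$ is zero. Let $\nu_1$ and $\nu_0$ be the mixtures of the $Q_j$ with weights $2^{1-2m}\binom{2m}j$ over even and odd $j$, respectively.

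Fix $d\le m-1$ entries. Under $Q_j$, the probability that they all equal $1$ is a constant times a product of falling factorials in the row weights. It is thus a polynomial $P(j)$ of degree at most $2d<2m$. Hence $\sum_j(-1)^j\binom{2m}jP(j)=0$, and this probability is the same under $\nu_1$ and $\nu_0$. Inclusion–exclusion gives equality of the marginals. $\square$

### B.4 Proof of Theorem 1

Claims 1 and 2 follow from the construction and Lemma 3.

For claim 3, draw $B_z(\sigma,\cdot)\sim\nu_1$ and $B_z(-\sigma,\cdot)\sim\nu_0$, independently for all $z$. Then $\pi_B\in\Pi_\sigma$. Let $P_\sigma$ be the law of the record $\mathcal D$ of $n$ trajectories from $(M_\sigma,\pi_B)$, averaged over $B$. The record includes the action distributions. It therefore shows the bit $B_z(\kappa)$ at each write or read state, and nothing else about $B$. We have
$$
P_\sigma(\mathcal D)=\Lambda_{M_\sigma}(\mathcal D)\cdot A(\mathcal D)\cdot\Pr\nolimits_\sigma[B\text{ agrees with the recorded bits}],\tag{5}
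$$
where $A(\mathcal D)$ is the product of the recorded probabilities of the logged actions.

A *visit* begins whenever a fresh register is drawn, and lasts until the next draw or the end of the episode. It contains at most one write state and one read state. Define three events:

- $E_1$: some episode plays $\mathsf{keep}$ at all of the steps $1,\dots,H-1$.
- $E_2$: some visit contains a write and a read with the same key.
- $E_3$: some register is drawn at least $k$ times.

The only factors of $\Lambda_{M_\sigma}$ that can depend on $\sigma$ are those of signals after reads and of final signs. Each visit has at most one such factor, and the label is independent of earlier visits given the observed start of the visit. Outside $E_1\cup E_2$, Lemma 2 shows that all these factors agree in the two models.

Outside $E_3$, each register has at most $2(k-1)\le m-1$ recorded bits. By Lemma 4 and independence, the last factor of Eq. (5) is then the same for both $\sigma$. Thus $P_+=P_-$ pointwise outside the three events, and
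$$\mathrm{TV}(P_+,P_-)\le P_+(E_1\cup E_2\cup E_3).$$

We have $P_+(E_1)\le n2^{-(H-1)}\le1/8$. Also $P_+(E_2)=0$, because a write needs bit $1$ and a read needs bit $0$. There are at most $nH$ draws of registers, and they are independent and uniform. So
$$
P_+(E_3)\le\binom{nH}kN^{1-k}\le\frac{2^{-k}}{k!}\le\frac18.
$$

Hence $\mathrm{TV}(P_+,P_-)\le1/4$, and every test of $\sigma$ errs with probability at least $3/8$ under one of the two mixtures. An estimate with error below $1/4$ determines $\sigma$. So the estimator fails with probability at least $3/8$ under one mixture, and hence on some instance in its support. $\square$

### B.5 Proof of Theorem 5

We keep the labels, keys, vectors $g_\kappa$, rewards, target policy and prior on $B$. The behavior policy now plays $\mathsf{keep}$ with probability $1/2$, its previous bit with probability $1/3$, and the other bit with probability $1/6$.

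A *vote* lasts $T$ steps, during which the state counts the number of actions $1$ minus the number of actions $0$. Its outcome is $1$ if the count is positive, $0$ if it is negative, and void otherwise. By Hoeffding's inequality, a vote at $(z,\kappa)$ has outcome $B_z(\kappa)$ with probability at least $1-e^{-T/72}\ge1/2$.

The dynamics change as follows.

- At the start, $\mathsf{keep}$ acts as before. Any other action draws a uniform register, a uniform key, and a uniform release time $t\in\{T+2,\dots,2T+2\}$.
- In the latter case, steps $2,\dots,T+1$ are a write vote, after which the episode waits. If the outcome is $1$, then $s_t$ is the hold state that this write produced in Section 3.1. Otherwise $s_t$ is an absorbing sink with a fair signal.
- Hold states persist under every action, except at steps $T+2,\dots,2T+1$. There an action other than $\mathsf{keep}$ draws a uniform key and starts a read vote.
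- A read vote ends in an absorbing sink. Its signal has mean $\gamma g_\kappa(\ell)$ if the outcome is $0$, and mean $0$ otherwise.

Every read vote finishes by step $H=3T+2$. Everything except the label is observed, and hold states show their sign at step $H$. Storing the counts and times gives $S=O(q^2T^2N)$.

**Coverage.** Beliefs on hold states are of the same three kinds as before. For $2\le h\le T+1$, hold states are entered only from the start, with probability $1/2$, so $\theta=2$ works. For $h\ge T+2$, episodes released at time $\min\{h,2T+2\}$ give
$$D_{ii}\ge\frac12\cdot\frac1{2qN(T+1)}\cdot\frac12.$$
By Eq. (4), $C_{\mathcal H,\infty}=O(k^2H)$.

For a hold block with $h\le2T+1$, consider leaving at the first step where this is possible. This gives the same $c_0$ as in Appendix B.2, since the vote succeeds with probability at least $1/2$. For $2T+2\le h<H$, the final sign is always observed, so the first case of Lemma 7 applies. On all other blocks both value functions are constant. Hence $C_{\mathcal F,\infty}\le768q^4$.

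**Indistinguishability.** Eq. (5) still holds. Each episode draws one register and exposes at most two bits. Redefine $E_1$ as the event that some episode enters a hold state from the start and never leaves. Redefine $E_2$ as the event that some episode has a write vote with outcome $1$ and a read vote with outcome $0$ on the same key. In $E_2$ one of the two votes is wrong. As in Appendix B.4,
$$
\mathrm{TV}(P_+,P_-)\le n2^{-T-1}+2ne^{-T/72}+\binom nkN^{1-k}\le\frac14.\qquad\square
$$

### B.6 Full Rank and Full Support

For convenience, Zhang and Jiang (2024) assume full-rank belief and outcome matrices, positive probabilities for all futures, and positive rewards. Theorem 1 holds under these conventions if we allow more actions and replace $1/4$ and $3/8$ by $1/5$ and $1/3$.

Fix a small $\eta>0$ and make two changes. First, each emission also shows the label with probability $\eta$, which policies and rewards ignore. Second, for each latent state $s$ we add an action that moves to $s$. The behavior policy diverts probability $\eta$ from its action other than $\mathsf{keep}$ to a uniform choice among the new actions. Every coordinate vector is now a belief and a multiple of an outcome vector, so both matrices have full rank.

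The proof of Lemma 3 carries over, with blocks defined by the original observations:

- Beliefs on hold states are of the same kinds. At step 2 the matrix gains a multiple of the identity, which only decreases the constant solution.
- Futures that show the current label add a diagonal matrix to each hold block. Its entry at $\ell$ is $\mathbb E_{\pi_b}[R^+\,\mathbb 1\{\text{the label is shown}\}\mid\ell]$, which depends only on $v(\ell)$. This is the matrix $D$ in Lemma 7.
- All probability bounds change by factors that tend to $1$ as $\eta\to0$.

Both covariance matrices are sums of terms proportional to $aa^\top/\|a\|_1$ with $a\ge0$, and such terms are continuous at $a=0$. Once the matrices are invertible, the coefficients are therefore continuous in the model and the policy. A second, much smaller perturbation makes all emission probabilities, action probabilities and rewards positive, and at most doubles the coefficients.

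Finally, identify each recorded action distribution with the bit it reveals. There are finitely many instances, so small enough perturbations change the returns and the laws of the records by arbitrarily little, uniformly over the instances.

## C Proof of Theorem 6

Let $P_M$ be the law of a trajectory under $(M,\pi_b)$, with expectation $\mathbb E_M$. Write $\mathbb E_\star$ for $\mathbb E_{M^\star}$, and let $\Delta_M=\|\sqrt{P_M}-\sqrt{P_{M^\star}}\|_2$. By Cauchy–Schwarz, every function $\psi$ satisfies
$$
|\mathbb E_M\psi-\mathbb E_\star\psi|\le\Delta_M\sqrt{2(\mathbb E_M+\mathbb E_\star)\psi^2}.\tag{6}
$$
For a fixed $Y\in[0,1]$, the Chernoff method shows that each of
$$
\mathbb E_{\mathcal D}Y\le2\mathbb E_\star Y+t/n,\qquad\mathbb E_\star Y\le2\mathbb E_{\mathcal D}Y+2t/n\tag{7}
$$
fails with probability at most $e^{-t}$.

**The Likelihood Set.** Let $L_M=\Lambda_M(\mathcal D)/\Lambda_{M^\star}(\mathcal D)$. The action probabilities cancel in this ratio, so $\mathbb E L_M\le1$ and $\mathbb E\sqrt{L_M}\le e^{-n\Delta_M^2/2}$. By Markov's inequality, with probability at least $1-2|\mathcal M|e^{-\Gamma}$, every $M$ has
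$$\log L_M\le\Gamma,\qquad\log L_M\le2\Gamma-n\Delta_M^2.$$
On this event $M^\star\in\widehat{\mathcal M}$, and every $M\in\widehat{\mathcal M}$ has $\Delta_M^2\le3\Gamma/n$.

**The Penalty Bounds the Error.** Let $V$ be the FDVF of $(M^\star,\pi_b)$ from Section 2, with $V(f_{H+1})=0$. Put $U=1+2HC_{\mathcal F,\infty}$ and
$$
G_h=\frac{\mu(o_h,a_h)(r_h+V(f_{h+1}))-V(f_h)}U,\qquad\beta_{M,h}(s)=\mathbb E_M[G_h\mid s_h=s].
$$
Then $\|\beta_{M,h}\|_\infty\le1$ and $\beta_{M^\star,h}=0$. Since $|G_h|\le\max\{\mu,1\}$, the conditional second moment of $G_h$ given $\tau_h$ is at most $2C_\mu$ in every model. Telescoping in $M$, as in Lemma 1 of Zhang and Jiang (2024), gives
$$
J_M-\mathbb E_M[V(f_1)]=U\sum_h\langle\mathbf b_{M,h}^{\pi_e},\beta_{M,h}\rangle.\tag{8}
$$

Fix $M$ and $h$, and let $\phi(\tau_h)=\langle\mathbf b_M(\tau_h),\beta_{M,h}\rangle\in[-1,1]$. Because $\pi_b$ is memoryless, $\mathbb E_M[G_h\mid\tau_h]=\phi(\tau_h)$ and $\mathbb E_\star[G_h\mid\tau_h]=0$. Put $x=(\mathbb E_M+\mathbb E_\star)\phi^2$. Eq. (6) gives
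$$
\mathbb E_M\phi^2=\mathbb E_M[\phi G_h]-\mathbb E_\star[\phi G_h]\le2\Delta_M\sqrt{C_\mu x}.
$$
The triangle inequality for $\phi\sqrt{P_M}$ and $\phi\sqrt{P_{M^\star}}$ gives $\mathbb E_\star\phi^2\le2\mathbb E_M\phi^2+2\Delta_M^2$. Hence $x\le6\Delta_M\sqrt{C_\mu x}+2\Delta_M^2$, and so $x\le49C_\mu\Delta_M^2$.

The function $\phi$ does not depend on the data. Apply the first inequality of Eq. (7) with $t=\Gamma$ to all pairs $(M,h)$. Except with probability $H|\mathcal M|e^{-\Gamma}$, every $M\in\widehat{\mathcal M}$ has $\mathbb E_{\mathcal D}\phi^2\le295C_\mu\Gamma/n\le\alpha$. Thus $\beta_{M,h}$ is feasible in Eq. (3).

We also have $\mathbb E_\star V(f_1)=J_{M^\star}$, and Eq. (6) gives $|\mathbb E_MV(f_1)-\mathbb E_\star V(f_1)|\le U\Delta_M$. By Eq. (8) and the choice of $\widehat M$,
$$
|J_{\widehat M}-J_{M^\star}|\le U\big(\mathrm{pen}(\widehat M)+\Delta_{\widehat M}\big)\le U\Big(\mathrm{pen}(M^\star)+\sqrt{3\Gamma/n}\Big).\tag{9}
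$$

**The True Model Has a Small Penalty.** Write $\phi_\beta=\langle\mathbf b_{M^\star}(\tau_h),\beta\rangle$. The cube $\|\beta\|_\infty\le1$ has a $1/n$-net in $\|\cdot\|_\infty$ of size at most $(n+1)^S$. Rounding to the net changes $\phi_\beta^2$ by at most $2/n$.

Apply the second inequality of Eq. (7) on the net, with $t=S\log(n+1)+\Gamma$. Except with probability $He^{-\Gamma}$, every $\beta$ that is feasible for $M^\star$ at any step satisfies
$$
\mathbb E_\star\phi_\beta^2\le2\alpha+\frac{6+2S\log(n+1)+2\Gamma}n.
$$
Belief coverage gives
$$
|\langle\mathbf b^{\pi_e}_{M^\star,h},\beta\rangle|=|\mathbb E_\star[w^\star\phi_\beta]|\le\sqrt{C_{\mathcal H,2}\,\mathbb E_\star\phi_\beta^2}.
$$
Summing over $h$ bounds $\mathrm{pen}(M^\star)$, and substituting in Eq. (9) proves the first statement. The total failure probability is at most $4H|\mathcal M|e^{-\Gamma}=\delta$.

If $\pi_b$ is known and Eq. (3) uses $\mathbb E_M$, then $\beta_{M,h}$ is feasible for every $M\in\widehat{\mathcal M}$, because $\mathbb E_M\phi^2\le x\le\alpha$. The last display gives $\mathrm{pen}(M^\star)\le H\sqrt{C_{\mathcal H,2}\,\alpha}$ without any net. Eq. (9) then proves the second statement. $\square$
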